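\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\bar{\mathcal{R}}}

\begin{document}

\title{A Short Proof of the Regret Bounds for Distributed Online Private Learning of Nondecomposable Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In a nondecomposable online learning problem, each node of a network chooses one coordinate of a common decision. Cheng, Liao, and Li showed that two dual averaging algorithms with Laplace-perturbed messages, DPSDA-C and DPSDA-PS, have expected regret $\mathcal{O}(\sqrt{T})$ for such problems over time-varying networks. We give one short, self-contained proof of both bounds, including their explicit constants. It uses a single telescoping inequality twice. On one node, the inequality is the regret bound of dual averaging. On the network, with a quadratic regularizer, it bounds the accumulated consensus error. No convergence theorem for products of stochastic matrices is needed. The proof also improves the constant for directed networks: a mixing factor of at least $n^{nB}$ is replaced by a polynomial in the network size $n$ and the connectivity period $B$.
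\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{M}{any} networked systems must act before their costs are known. When the cost does not split into local terms, each node has to estimate the decisions of the others from the messages it receives. When these messages are sensitive, they are perturbed before transmission. A regret analysis must then control both the error of learning and the disagreement among the nodes. This paper shows that one inequality controls both.

\subsection{Related Works}

\textbf{Distributed online learning:} Dual averaging is due to Nesterov \cite{Nesterov} and was carried to networks by Duchi et al.\ \cite{Duchi}. Lee et al.\ \cite{Lee1,Lee2} designed circulation-based and push-sum versions for nondecomposable objectives. Cheng et al.\ \cite{Cheng} added Laplace noise and obtained the regret bounds studied here \cite[Theorems 3 and 5]{Cheng}. More recently, Pan et al.\ \cite{Pan} treated nonseparable costs and constraints with a different, primal-dual algorithm.

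\textbf{Products of stochastic matrices:} The analyses in \cite{Lee1,Cheng} expand each dual variable over all past inputs and bound the coefficients by geometric mixing theorems. For time-varying graphs, such theorems are proved in \cite{NOOT} for doubly stochastic weights and in \cite{NO} for column-stochastic weights. A short proof for graphs that are strongly connected in every round appears in \cite[Lemma 4.1]{Wang}; its bound on the mixing time is exponential in $n$.

\textbf{Quadratic potentials:} The decrease of variance under averaging is a standard tool \cite{NOOT,Touri}. Lin and Liu \cite{LinLiu} built quadratic Lyapunov functions from the push-sum weights, while still using the mixing theorem of \cite{NO}. Closest to our consensus argument, Nedi\'c et al.\ \cite{NNN} combined a weighted variance with a path inequality to obtain a one-step contraction when every graph is strongly connected. Summing edge lengths over time is the idea behind Chazelle's total $s$-energy \cite{Chazelle}.

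\textbf{Motivations:} A mixing theorem controls the effect of every past input on every later state. The regret depends only on the disagreement accumulated over time. This weaker quantity can be read off from the argument that already proves the regret bound of dual averaging.

\begin{table}[!ht]
\caption{Ingredients of the Two Proofs}
\label{tab}
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Proof in \cite{Cheng} & This paper\\
\midrule
Dual averaging bound & quoted & Lemma~\ref{lem:basic} on one node\\
Mixing theorems & two, quoted & none\\
Expansion over past inputs & one per algorithm & none\\
Consensus estimate & one per algorithm & Lemma~\ref{lem:basic} and a path bound\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}

We regard each node as holding a strongly convex function, and a round of communication as mixing these functions. The sum of their minimum values telescopes. The surplus from strong convexity measures the distance between the minimizers of each sender and receiver (Lemma~\ref{lem:basic}). Two applications give a regret bound that covers both algorithms (Theorem~\ref{thm:generic}), and its constant is at most the corresponding constant of \cite{Cheng} (Theorems~\ref{thm:C} and~\ref{thm:PS}). Table~\ref{tab} compares the proofs.

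On one node, Lemma~\ref{lem:basic} is the familiar ``be the leader'' argument \cite{KV,Nesterov}. The comparison with a centralized sequence in Appendix~C follows \cite{Duchi,Lee1,Cheng}, and applying Cauchy--Schwarz along a path is classical \cite{DS}. Our contribution is the network form of the lemma and its use in place of the mixing theory. Every step is proved below.

\subsection{Organization and Notations}

Section 2 sets up the problem. Section 3 states the two lemmas and the generic bound. Sections 4 and 5 specialize it to the two algorithms, and Section 6 concludes. The proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, and $y^k$ for the $k$-th coordinate of $y$. Sums over $i$ and $j$ run over all nodes.

\section{Preliminaries}

\subsection{Graph Theory}

There are $n$ nodes. Round $t\ge0$ is described by a deterministic, nonnegative, column-stochastic matrix $A(t)$ with positive diagonal. Node $j$ has a \emph{link} to node $i$ in that round if $A_{ij}(t)>0$. The weights
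\begin{equation}\label{eq:w}
w_i(0)=1,\qquad w_i(t+1)=\sum_j A_{ij}(t)w_j(t)
\end{equation}
are positive and sum to $n$. Given an integer $B\ge1$, a \emph{block} is a set of rounds $\{(m-1)B+1,\dots,mB\}$ with $m\ge1$.

\begin{assumption}\label{as:net}
The links of each block form a connected graph when directions are ignored. There is $\kappa>0$ such that $A_{ij}(t)w_j(t)\ge\kappa$ whenever $A_{ij}(t)>0$.
\end{assumption}

Appendix~D verifies this assumption for both algorithms.

\subsection{Problem Formulation}

Node $i$ chooses $x_i(t)$ in a nonempty closed interval $\chi$ of length $D_\chi$. The network then pays $f_t(x(t))$, where $x(t)=(x_1(t),\dots,x_n(t))$ and $f_t$ may be random. The pseudo-regret is
\[
\Reg(T)=\E\sum_{t=1}^T f_t(x(t))-\inf_{v\in\chi^n}\E\sum_{t=1}^T f_t(v).
\]
Decisions are computed through a proximal function $\psi$, for which the map
\[
\Pi(z,\alpha)=\arg\min_{x\in\chi^n}\{\langle z,x\rangle+\psi(x)/\alpha\}
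\]
is well defined.

\begin{assumption}\label{as:f}
The function $\psi:\chi^n\to[0,C]$ is $1$-strongly convex. On $\chi^n$, each $f_t$ is convex, $\|\nabla f_t\|\le L$, and $\nabla f_t$ is $G$-Lipschitz.
\end{assumption}

\subsection{Differential Privacy}

Node $i$ masks its message in round $t$ with a vector $\eta_i(t)\in\R^n$. The entries of these vectors are Laplace variables of scale $\sigma(t)$, with mean $0$ and variance $2\sigma(t)^2$. They are independent of each other, of the past, and of the current gradient signals. The scale is $\sigma(t)=\Delta(t)/\epsilon$, where $\epsilon>0$ is the privacy parameter and $\Delta(t)$ is the sensitivity.

Our subject is the regret under this noise. The privacy guarantees and the running-average corollaries of \cite{Cheng} are separate statements, which we neither use nor reprove.

\section{The Basic Framework and Regret Bound}

\subsection{The Basic Framework}

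Both algorithms are instances of the following recursion. Start from $z_i(0)=0\in\R^n$ and, for $t\ge0$, set
\begin{align}
z_i(t+1)&=\sum_j A_{ij}(t)\big(z_j(t)+\eta_j(t)\big)+n\,u_i(t)e_i,\label{eq:z}\\
y_i(t+1)&=\Pi\Big(\frac{z_i(t+1)}{w_i(t+1)},\alpha(t)\Big),\qquad x_i(t+1)=y_i^i(t+1).\label{eq:y}
\end{align}
The step size is $\alpha(t)=1/\sqrt t$. The values $\alpha(0)$ and $y_i(0)$ are left open in \cite{Cheng}; we take $\alpha(0)=1$ and any $y_i(0)\in\chi^n$. Let $\mathcal F_{t-1}$ be the history before the gradient signals $u(t)=(u_1(t),\dots,u_n(t))$ and the noise of round $t$ are drawn.

\begin{assumption}\label{as:u}
With $g_i(t)=\langle\nabla f_t(y_i(t)),e_i\rangle$, we have $\E[u_i(t)\mid\mathcal F_{t-1}]=g_i(t)$ and $\E[u_i(t)^2\mid\mathcal F_{t-1}]\le\hat L^2$.
\end{assumption}

In \cite[Appendix B]{Cheng}, the sensitivity is evaluated as the expected $\ell_1$ change of $z_i(t+1)$ when the objective is replaced and the messages are held fixed. By \eqref{eq:z}, this change is $n\,\E|u_i(t)-u_i'(t)|\le2n\hat L$. We therefore allow any noise scales with
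\begin{equation}\label{eq:sigma}
\sigma(t)\le 2n\hat L/\epsilon .
\end{equation}

\subsection{The Generic Regret Bound}

The analysis rests on the following deterministic inequality.

\begin{lemma}\label{lem:basic}
Take column-stochastic matrices $A(t)$ on any number $N$ of nodes, with positive weights \eqref{eq:w}. Let $h\ge0$ be $1$-strongly convex on a convex set $X\subseteq\R^n$, and let $0<b_0\le b_1\le\cdots$. For arbitrary vectors $a_i(t)$, define
\[
s_i(0)=0,\qquad s_i(t+1)=\sum_jA_{ij}(t)s_j(t)+a_i(t).
\]
Let $q_i(t)$ minimize $\ell_{i,t}(x)=\langle s_i(t),x\rangle+b_tw_i(t)h(x)$ over $X$, and put
\[
Q(t)=\sum_{i,j}A_{ij}(t)w_j(t)\,\|q_i(t+1)-q_j(t)\|^2 .
\]
Then, for all $v\in X$ and $T\ge0$,
\begin{equation}\label{eq:basic}
\sum_{t=0}^T\Big(\frac{b_t}{2}Q(t)+\sum_i\langle a_i(t),q_i(t+1)-v\rangle\Big)\le N b_{T+1}h(v).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix A.
\end{proof}

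To apply it, write \eqref{eq:z} as
\begin{equation}\label{eq:p}
z_i(t+1)=\sum_jA_{ij}(t)z_j(t)+p_i(t),
\end{equation}
where $p_i(t)=n\,u_i(t)e_i+\sum_jA_{ij}(t)\eta_j(t)$. The average $\bar z(t)=\frac1n\sum_iz_i(t)$ satisfies $\bar z(t+1)=\bar z(t)+\varphi(t)$, where $\varphi(t)=\frac1n\sum_ip_i(t)$. We measure the consensus error and the input by
\[
r_i(t)=\bar z(t)-\frac{z_i(t)}{w_i(t)},\qquad
\rho(t)=\Big(\sum_i\|r_i(t)\|^2\Big)^{1/2},\qquad
P(t)=\Big(\sum_i\|p_i(t)\|^2\Big)^{1/2}.
\]
The error $r_i$ minimizes $\langle z_i-w_i\bar z,x\rangle+\frac12w_i\|x\|^2$. It is thus itself a dual averaging iterate, and Lemma~\ref{lem:basic} applies to it.

\begin{lemma}\label{lem:cons}
Under Assumption~\ref{as:net}, let $\Gamma=4n(n-1)B^2/\kappa$. For arbitrary inputs in \eqref{eq:p} and every $T\ge1$,
\[
\sum_{t=1}^{T}\rho(t)^2\le\Gamma^2\sum_{t=0}^{T-1}P(t)^2 .
\]
\end{lemma}
\begin{proof}
See Appendix B.
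\end{proof}

Lemma~\ref{lem:cons} holds on every sample path, so the dependence between noise and later gradients needs no attention.

\begin{theorem}\label{thm:generic}
Suppose that Assumptions~\ref{as:net}--\ref{as:u} and \eqref{eq:sigma} hold. Put
\[
K=L+\sqrt nD_\chi G,\qquad S=\big(n\hat L^2+8n^2\hat L^2/\epsilon^2\big)^{1/2}.
\]
Then \eqref{eq:z}--\eqref{eq:y} satisfies $\Reg(T)\le M\sqrt T$ for every $T\ge1$, where
\[
M=C+S^2+2K(n\Gamma+4)S .
\]
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

\section{DPSDA-C and Its Analysis}

\subsection{DPSDA-C}

DPSDA-C runs on undirected graphs with doubly stochastic matrices $W(t)$. Their entries are at least $\phi>0$ on the diagonal and on the edges, and zero elsewhere. With messages $\tilde z_j=z_j+\eta_j$, the update is
\[
z_i(t+1)=n\,u_i(t)e_i+\tilde z_i(t)+\sum_jW_{ij}(t)\big(\tilde z_j(t)-\tilde z_i(t)\big),\qquad
y_i(t+1)=\Pi(z_i(t+1),\alpha(t)).
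\]
The rows of $W(t)$ sum to one, so this is \eqref{eq:z}--\eqref{eq:y} with $A=W$ and $w_i\equiv1$.

\subsection{Pseudo-Regret Analysis}

The next result is \cite[Theorem 3]{Cheng}.

\begin{theorem}\label{thm:C}
Let the graphs be connected, and suppose that Assumptions~\ref{as:f}--\ref{as:u} and \eqref{eq:sigma} hold. Then DPSDA-C satisfies $\Reg(T)\le M_1\sqrt T$ for every $T\ge1$, where $\theta=1-\phi/(4n^2)$ and
\[
M_1=\frac{16n^2\hat L^2}{\epsilon^2}+2n\hat L^2+C
+2K\sqrt{\frac{3n^5\hat L^2}{\theta^2(1-\theta)^2}+3n^5\hat L^2+\frac{24n^7\hat L^2}{\theta^2(1-\theta)^2\epsilon^2}} .
\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

Graphs that are connected only over blocks of length $B$ are covered by Theorem~\ref{thm:generic} with $\kappa=\phi$.

\begin{remark}\label{rem:hyp}
Two hypotheses stated here are implicit in \cite{Cheng}, and stating them loses nothing. First, $W(t)$ is introduced there as row-stochastic, but Appendix D of that paper uses symmetry, which implies double stochasticity. With row sums alone the theorem is false. Second, connectivity enters Appendix E of that paper through a mixing estimate with the above $\theta$, the usual rate for graphs connected in every round \cite{NOOT}. The bound $M_1\sqrt T$ remains valid if that estimate is assumed instead of connectivity. Our Appendix~E justifies these two claims; it is not needed for the theorems.
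\end{remark}

\section{DPSDA-PS and Its Analysis}

\subsection{DPSDA-PS}

DPSDA-PS runs on $B$-strongly connected digraphs, meaning that the links of each block form a strongly connected graph. It is \eqref{eq:w}--\eqref{eq:y} with $A_{ij}(t)=1/\mathrm{deg}^{\mathrm{out}}_j(t)$ if $j$ sends to $i$, and $A_{ij}(t)=0$ otherwise. Every node counts as its own neighbor.

\subsection{Pseudo-Regret Analysis}

The next result is \cite[Theorem 5]{Cheng}.

\begin{theorem}\label{thm:PS}
Let $n\ge2$, and suppose that Assumptions~\ref{as:f}--\ref{as:u} and \eqref{eq:sigma} hold. Put $\gamma=\inf_{t\ge1}\min_iw_i(t)$, $\beta=2$, and $\lambda=(1-n^{-nB})^{1/B}$. Then $\gamma>0$, and DPSDA-PS satisfies $\Reg(T)\le M_2\sqrt T$ for every $T\ge1$, where
\[
M_2=\frac{16n^2\hat L^2}{\epsilon^2}+2n\hat L^2+C
+2K\sqrt{\frac{8n^3\beta^2\hat L^2}{\gamma^2\lambda^2(1-\lambda)^2}+\frac{64n^5\beta^2\hat L^2}{\gamma^2(1-\lambda)^2\epsilon^2}} .
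\]
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

The proof gives the smaller constant $M$ with $\Gamma=4n^2(n-1)B^2/\gamma$. Both constants contain $1/\gamma$, which can be large. The additional factor $1/(1-\lambda)\ge n^{nB}$ in $M_2$ is replaced by a polynomial.

\section{Conclusion}

The regret bounds of DPSDA-C and DPSDA-PS follow from one inequality for the minima of mixed strongly convex functions. With the proximal function it controls the learning error, and with the squared norm it controls the consensus error. Connectivity enters this argument only through the length of a path.

\appendices

\section{Proof of Lemma~\ref{lem:basic}}

If $q$ minimizes a $\mu$-strongly convex function $F$ over a convex set, then on that set
\begin{equation}\label{eq:growth}
F(x)\ge F(q)+\tfrac{\mu}{2}\|x-q\|^2 .
\end{equation}
Indeed, $0\le F(q+\delta(x-q))-F(q)\le\delta\big(F(x)-F(q)-\frac\mu2(1-\delta)\|x-q\|^2\big)$; divide by $\delta$ and let $\delta\downarrow0$.

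Since $h\ge0$ and $b_{t+1}\ge b_t$, the recursions for $s_i$ and $w_i$ give
\[
\ell_{i,t+1}(x)\ge\sum_jA_{ij}(t)\ell_{j,t}(x)+\langle a_i(t),x\rangle .
\]
Take $x=q_i(t+1)$, apply \eqref{eq:growth} to each $\ell_{j,t}$ with $\mu=b_tw_j(t)$, and sum over $i$. The columns of $A(t)$ sum to one, so $V(t)=\sum_i\ell_{i,t}(q_i(t))$ satisfies
\[
V(t+1)\ge V(t)+\frac{b_t}{2}Q(t)+\sum_i\langle a_i(t),q_i(t+1)\rangle .
\]
Sum over $t=0,\dots,T$. Then \eqref{eq:basic} follows from $V(0)\ge0$ and
\[
V(T+1)\le\sum_i\ell_{i,T+1}(v)=\sum_{t=0}^T\sum_i\langle a_i(t),v\rangle+Nb_{T+1}h(v).
\tag*{$\square$}
\]

\section{Proof of Lemma~\ref{lem:cons}}

If $n=1$, then $\rho\equiv0$, so let $n\ge2$. Inputs from round $T$ onward affect neither side of the claim. Set them to zero, and let $\tau\ge T$ be a multiple of $B$.

Apply Lemma~\ref{lem:basic} with $X=\R^n$, $h=\frac12\|\cdot\|^2$, $b_t=1$, $v=0$, and $s_i=z_i-w_i\bar z$. Here $q_i=r_i$ and $a_i(t)=p_i(t)-w_i(t+1)\varphi(t)$. The terms in $\varphi$ cancel because $\sum_iw_ir_i=0$ at all times. Hence
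\begin{equation}\label{eq:upper}
\sum_{t=0}^{\tau}Q(t)\le-2\sum_{t=0}^{\tau}\sum_i\langle p_i(t),r_i(t+1)\rangle\le2\sum_{t=0}^{\tau}P(t)\rho(t+1).
\end{equation}

Fix a block $I$ and $t\in I$. Form an undirected graph on node--time pairs by joining $(j,k)$ to $(i,k+1)$ whenever $k\in I$ and $A_{ij}(k)>0$. Each edge corresponds to its own term of $\sum_{k\in I}Q(k)$, with coefficient at least $\kappa$. The positive diagonals join consecutive copies of each node. A link from $j$ to $i$ in round $k\in I$ therefore gives a walk from $(j,t+1)$ to $(i,t+1)$ of length $|t+1-k|+1+|t-k|\le2B$. By connectivity, any two vertices at time $t+1$ are joined by a path of at most $2B(n-1)$ distinct edges. Cauchy--Schwarz along this path gives
\[
\|r_i(t+1)-r_j(t+1)\|^2\le\frac{2B(n-1)}{\kappa}\sum_{k\in I}Q(k)\qquad\text{for all }i,j .
\]
The same bound holds for $\|r_i(t+1)\|^2$, since $0$ is a convex combination of the $r_j(t+1)$. Summing over $i$ and $t\in I$ yields
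\begin{equation}\label{eq:lower}
\sum_{t\in I}\rho(t+1)^2\le\frac{\Gamma}{2}\sum_{t\in I}Q(t).
\end{equation}
This also holds for $I=\{0\}$, because $r_j(0)=0$ gives $Q(0)\ge\kappa\rho(1)^2$.

Adding \eqref{eq:lower} over $\{0\}$ and the blocks up to $\tau$, and using \eqref{eq:upper}, we obtain
\[
\sum_{t=0}^{\tau}\rho(t+1)^2\le\Gamma\sum_{t=0}^{\tau}P(t)\rho(t+1)
\le\Gamma\Big(\sum_{t=0}^{T-1}P(t)^2\Big)^{1/2}\Big(\sum_{t=0}^{\tau}\rho(t+1)^2\Big)^{1/2}.
\]
The claim follows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:generic}}

Let $D=\sqrt nD_\chi$ be the diameter of $\chi^n$, and fix $v\in\chi^n$. Note that $\sum_{t=1}^T\alpha(t-1)\le2\sqrt T$.

\emph{Consensus error.} We have $\varphi(t)=u(t)+\frac1n\sum_j\eta_j(t)$. Independence of the noise, \eqref{eq:sigma}, and $\sum_{i,j}A_{ij}(t)^2\le n$ give
\[
\E\|\varphi(t)\|^2\le n\hat L^2+2\sigma(t)^2\le S^2,\qquad
\E P(t)^2\le n^3\hat L^2+2n^2\sigma(t)^2\le n^2S^2 .
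\]
By Lemma~\ref{lem:cons} and Cauchy--Schwarz, $\sum_{t=1}^k\E\rho(t)\le k\,n\Gamma S$ for every $k$. Since $\alpha$ is positive and nonincreasing, summation by parts yields
\begin{equation}\label{eq:net}
\sum_{t=1}^T\alpha(t-1)\,\E\rho(t)\le n\Gamma S\sum_{t=1}^T\alpha(t-1)\le2n\Gamma S\sqrt T .
\end{equation}

\emph{Learning error.} Apply Lemma~\ref{lem:basic} with $N=1$, $X=\chi^n$, $h=\psi$, inputs $\varphi(t)$, $b_0=1$, and $b_t=1/\alpha(t-1)$ for $t\ge1$. The minimizer at time $t\ge1$ is $\bar x(t)=\Pi(\bar z(t),\alpha(t-1))$. The summand of \eqref{eq:basic} at $t=0$ is at least $-D\|\varphi(0)\|$. Completing the square in $\bar x(t+1)-\bar x(t)$ shows that each later summand is at least $\langle\varphi(t),\bar x(t)-v\rangle-\|\varphi(t)\|^2/(2b_t)$. Now $\bar x(t)$ is $\mathcal F_{t-1}$-measurable and $\E[\varphi(t)\mid\mathcal F_{t-1}]=g(t)=(g_1(t),\dots,g_n(t))$. Taking expectations,
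\begin{equation}\label{eq:learn}
\sum_{t=1}^T\E\langle g(t),\bar x(t)-v\rangle\le(C+S^2)\sqrt T+DS .
\end{equation}

\emph{Combination.} Let $y=\Pi(z,\alpha)$ and $y'=\Pi(z',\alpha)$. Adding \eqref{eq:growth} for the two minimizations gives $\|y-y'\|^2\le\alpha\langle z-z',y'-y\rangle$, so $\Pi(\cdot,\alpha)$ is $\alpha$-Lipschitz. Thus $\|y_i(t)-\bar x(t)\|\le\alpha(t-1)\|r_i(t)\|$. Using node $i$ to bound coordinate $i$, we get
\[
\|x(t)-\bar x(t)\|\le\alpha(t-1)\rho(t),\qquad
\|g(t)-\nabla f_t(\bar x(t))\|\le G\alpha(t-1)\rho(t).
\]
By convexity,
\begin{align*}
f_t(x(t))-f_t(v)&\le L\|x(t)-\bar x(t)\|+\langle\nabla f_t(\bar x(t)),\bar x(t)-v\rangle\\
&\le K\alpha(t-1)\rho(t)+\langle g(t),\bar x(t)-v\rangle .
\end{align*}
Together with \eqref{eq:net} and \eqref{eq:learn}, this proves
\[
\Reg(T)\le(C+S^2+2Kn\Gamma S)\sqrt T+DS .
\]

It remains to absorb the term $DS$ from round $0$. If $D\le8L\sqrt T$, then $DS\le8KS\sqrt T$ and the theorem follows. Otherwise, the trivial bound suffices: $\Reg(T)\le LDT\le\frac18D^2\sqrt T\le C\sqrt T$. The last step holds because $0\le\psi(\frac{x+x'}2)\le C-\frac18\|x-x'\|^2$ for all $x,x'\in\chi^n$. \hfill$\square$

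\section{Proofs of Theorems~\ref{thm:C} and~\ref{thm:PS}}

Let $R_1$ and $R_2$ be the square roots in $M_1$ and $M_2$, so that $M_k=C+2S^2+2KR_k$. By Theorem~\ref{thm:generic}, it suffices to verify Assumption~\ref{as:net} and show that $(\Gamma+4)nS\le R_k$. A termwise comparison with $n^2S^2=n^3\hat L^2+8n^4\hat L^2/\epsilon^2$ gives
\[
R_1\ge\frac{nS}{1-\theta},\qquad R_2\ge\frac{5nS}{\gamma(1-\lambda)} .
\]

For DPSDA-C, take $B=1$ and $\kappa=\phi\le1$. Then $\Gamma+4\le4n^2/\phi=1/(1-\theta)$, which proves Theorem~\ref{thm:C}.

For DPSDA-PS, every positive entry of $A(t)$ is at least $1/n$. We first recall why $\gamma\ge n^{-nB}$ (cf.\ \cite{NO}). For $t\le nB$, the self-loops give $w_i(t)\ge n^{-t}$. For $t>nB$, some node has weight at least $1$ at time $t-nB$. The next $nB$ rounds contain $n-1$ blocks, and in each block this weight reaches a new node until all are reached. Each round costs a factor of at most $n$, so $w_i(t)\ge n^{-nB}$.

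Also $\gamma\le1$, as the weights sum to $n$. Assumption~\ref{as:net} therefore holds with $\kappa=\gamma/n$. For $n\ge2$ we have $4\le n^2(n-1)\le n^n$ and $B^2\le4^{B-1}\le n^{n(B-1)}$. Since $1-\lambda\le1-\lambda^B=n^{-nB}$,
\[
\Gamma+4=\frac{4n^2(n-1)B^2}{\gamma}+4\le\frac{5n^{nB}}{\gamma}\le\frac{5}{\gamma(1-\lambda)} .
\]
This proves Theorem~\ref{thm:PS}. \hfill$\square$

\section{Details of Remark~\ref{rem:hyp}}

\emph{Row sums alone do not suffice.} Take $n=2$, $\chi=[0,1]$, $\psi=\frac12\|\cdot\|^2$, and exact gradients. For even $t$, let $f_t(x)=2x_1$ and let both rows of $W(t)$ be $(\frac34,\frac14)$. For odd $t$, let $f_t(x)=-x_1$ and let both rows be $(\frac14,\frac34)$. Each gradient is weighted by the matrix of the next round. Over two rounds, $\E z_1^1(t)$ thus changes by $2(2\cdot\frac14-\frac34)=-\frac12$. So $z_1^1(t)$ has mean $-t/4+\mathcal O(1)$ and variance $\mathcal O(t)$, and $x_1(t)\to1$ in probability. Comparison with $v=0$ gives $\Reg(T)\ge T/2-o(T)$.

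\emph{Mixing as a hypothesis.} Let $n\ge2$ and $W(t:k)=W(t)\cdots W(k)$, with the empty product equal to the identity. Instead of connectivity, assume the estimate used in \cite{Cheng}: $|[W(t:k)]_{ij}-1/n|\le\theta^{t-k-1}$ for $t\ge k$, with any $\theta\in(0,1)$. Put $c=1/(\theta(1-\theta))\ge4$. By \eqref{eq:p},
\[
r_i(t)=\sum_{k=0}^{t-1}\sum_j\Big(\frac1n-[W(t-1:k+1)]_{ij}\Big)p_j(k).
\]
The coefficient matrix has operator norm at most $1$ for $k=t-1$, and at most $n\theta^{t-k-3}$ otherwise. Hence $\E\rho(t)\le(1+nc)nS$, and Appendix~C applies with $1+nc$ in place of $\Gamma$. The resulting constant is at most $M_1$, because $(n+n^2c+4)S\le\sqrt3\,n^2cS\le R_1$.

\begin{thebibliography}{99}

\bibitem{Nesterov} Y. Nesterov, ``Primal-dual subgradient methods for convex problems,'' \emph{Math. Program.}, vol. 120, pp. 221--259, 2009.

\bibitem{Duchi} J. C. Duchi, A. Agarwal, and M. J. Wainwright, ``Dual averaging for distributed optimization: Convergence analysis and network scaling,'' \emph{IEEE Trans. Autom. Control}, vol. 57, no. 3, pp. 592--606, 2012.

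\bibitem{Lee1} S. Lee, A. Nedi\'c, and M. Raginsky, ``Coordinate dual averaging for decentralized online optimization with nonseparable global objectives,'' arXiv:1508.07933, 2015.

\bibitem{Lee2} S. Lee, A. Nedi\'c, and M. Raginsky, ``Stochastic dual averaging for decentralized online optimization on time-varying communication graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 12, pp. 6407--6414, 2017.

\bibitem{Cheng} H. Cheng, X. Liao, and H. Li, ``Distributed online private learning of convex nondecomposable objectives,'' arXiv:2206.07944, 2022.

\bibitem{Pan} Z. Pan, H. Lei, F. Zuo, Z. Bian, and T. Li, ``Distributed online convex optimization with nonseparable costs and constraints,'' arXiv:2602.10452, 2026.

\bibitem{NOOT} A. Nedi\'c, A. Olshevsky, A. Ozdaglar, and J. N. Tsitsiklis, ``On distributed averaging algorithms and quantization effects,'' \emph{IEEE Trans. Autom. Control}, vol. 54, no. 11, pp. 2506--2517, 2009.

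\bibitem{NO} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, no. 3, pp. 601--615, 2015.

\bibitem{Wang} F. Wang, Y. He, S. Alghunaim, and K. Yuan, ``On the limits of stochastic Push-Pull over time-varying digraphs,'' arXiv:2610.32422, 2026.

\bibitem{Touri} B. Touri, ``Product of random stochastic matrices and distributed averaging,'' Ph.D. dissertation, Univ. of Illinois at Urbana-Champaign, 2011.

\bibitem{LinLiu} Y. Lin and J. Liu, ``An analysis tool for push-sum based distributed optimization,'' arXiv:2304.09443, 2023.

\bibitem{NNN} A. Nedi\'c, D. T. A. Nguyen, and D. T. Nguyen, ``AB/Push-Pull method for distributed optimization in time-varying directed networks,'' arXiv:2209.06974, 2022.

\bibitem{Chazelle} B. Chazelle, ``The total $s$-energy of a multiagent system,'' \emph{SIAM J. Control Optim.}, vol. 49, no. 4, pp. 1680--1706, 2011.

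\bibitem{KV} A. Kalai and S. Vempala, ``Efficient algorithms for online decision problems,'' \emph{J. Comput. Syst. Sci.}, vol. 71, no. 3, pp. 291--307, 2005.

\bibitem{DS} P. Diaconis and D. Stroock, ``Geometric bounds for eigenvalues of Markov chains,'' \emph{Ann. Appl. Probab.}, vol. 1, no. 1, pp. 36--61, 1991.

\end{thebibliography}

\end{document}
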